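\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\var}{\mathrm{var}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{A Short Proof of the Hardness of Cheap Talk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a \emph{cheap talk} game, an informed sender with no commitment power sends a costless message to a receiver, who then acts. Babichenko, Talgam-Cohen, Xu and Zabarnyi proved that, for finite games with utilities in $[0,1]$, it is NP-hard to find an equilibrium whose sender's utility is within some small additive constant of the optimum. Their proof builds on the PCP theorem.

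We give a short reduction from ordinary 3SAT and use no other external result. The reduction proves the theorem for every additive constant below $1$, which is tight. A small modification gives the same hardness for the receiver's utility. As in the original theorem, the equilibria are exact, and the numbers of states and actions are part of the input.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Why is it hard for a sender who cannot commit to work out the best way of advising a decision maker? In \emph{Bayesian persuasion}~\cite{KG}, where the sender commits to her signaling policy, an explicitly given game is solved by a linear program (see~\cite{DX}). In the \emph{cheap talk} model of Crawford and Sobel~\cite{CS}, she must also be willing to follow the policy after seeing the state. Babichenko, Talgam-Cohen, Xu and Zabarnyi~\cite{BTXZ} showed that this requirement makes the sender-optimal equilibrium NP-hard to approximate. \emph{This paper gives an elementary proof of their theorem.}

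\subsection{Our Model and Results}
We work in the model of~\cite{BTXZ}: there are finitely many states and actions, utilities are listed explicitly and lie in $[0,1]$, and both players best respond exactly, possibly with mixed strategies. The main theorem of~\cite[Theorem~3.1]{BTXZ} says that for some $c>0$, it is NP-hard to find an equilibrium whose sender's utility is within an additive $c$ of the best. The proof there gives $c=1/113792$, and the authors ask for the tight constant.

We prove the theorem for \emph{every} constant $c<1$ (Theorem~\ref{thm:main}). This is tight, since any equilibrium is within $1$ of the best. The same games show that no multiplicative approximation is possible unless $\mathrm{P}=\mathrm{NP}$, and they recover the result of~\cite{BTXZ} that it is NP-hard to decide whether the sender can gain from talking (Corollary~\ref{cor:main}). A variant shows that the receiver's best equilibrium utility is NP-hard to approximate within any additive constant below $1$ (Proposition~\ref{pro:receiver}). Its approximability was left open in~\cite[Section~5]{BTXZ}.

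\subsection{Our Techniques}
The proof in~\cite{BTXZ} has four ingredients:
\begin{enumerate}
\item a PCP-based gap theorem for bounded-occurrence Max-3SAT~\cite{BKS};
\item a gap-preserving reduction to an intermediate problem, Max-Var-3SAT;
\item a geometric construction of receiver's utilities that isolates a prescribed list of posteriors;
\item two exchange lemmas, which improve an equilibrium that fails to encode a consistent partial assignment.
\end{enumerate}
We need none of them. Our states are the variables and clauses of a formula. The receiver either guesses the state or announces a literal, and his best responses are read off from one inequality. The key choice is that in a clause state, the sender is rewarded for the announcement of \emph{any} literal, even one that is not in the clause. Hence, if a literal is ever announced, every clause state can secure positive utility by imitation. In equilibrium each clause must then obtain a literal from its own signal, and the receiver only grants one that satisfies it. So either all clauses are satisfied or the sender gets nothing. The gap comes from the sender's incentives, and the formula does not have to supply one.

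\subsection{Related Literature}
\textbf{Complexity of cheap talk.} The closest work is~\cite{BTXZ}, which contains the only earlier proof of the theorem that we know of. We keep three of its ideas. A clause state must pool with variable states to avoid a bad action. The actions the sender likes are optimal for the receiver only in a tie with bad actions. Finally, a variable state that can earn positive utility somewhere abandons every signal that pays it zero; this is the role of the ``attractive pools'' in~\cite{BTXZ}, and it is what makes our assignment consistent.

\vspace{2mm}
\noindent\textbf{Complexity of optimal Nash equilibria.} Gilboa and Zemel~\cite{GZ} proved that optimizing over Nash equilibria is NP-hard. Conitzer and Sandholm~\cite{CSa} obtained inapproximability directly from SAT, using games in which only a bad equilibrium survives when the formula is unsatisfiable. Our reduction has the same all-or-nothing form, with a different game.

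\vspace{2mm}
\noindent\textbf{Complexity of persuasion.} A receiver who plays a guessing game also appears in the hardness proof of Dughmi, Kempe and Qiang~\cite{DKQ}. Their sender can commit, and the difficulty comes from a limit on the number of signals.

\subsection{Paper Organization}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:hard} proves the main theorem, and Subsection~\ref{sub:receiver} adapts the proof to the receiver. Section~\ref{sec:discussion} comments on welfare and on the limits of the argument.

\section{The Model}
\label{sec:model}
\paragraph{Normal form cheap talk games.}
A game consists of a finite set of \emph{states} $\Omega$, a \emph{prior} $\mu\in\Delta(\Omega)$, a finite set of \emph{actions} $A$, and utilities $u_S,u_R:\Omega\times A\to\mathbb{R}$ for the sender (she) and the receiver (he). All our priors have full support. The sender observes $\omega\sim\mu$ and sends a \emph{signal} from a discrete set $\Sigma$ with $|\Sigma|\ge|\Omega|$. The receiver observes only the signal and chooses an action.

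\paragraph{Strategies and beliefs.}
The players' strategies are maps $\pi:\Omega\to\Delta(\Sigma)$ and $s:\Sigma\to\Delta(A)$. We say that state $\omega$ \emph{sends} $\sigma$ if $\pi(\sigma\mid\omega)>0$, and that $\sigma$ is \emph{on path} if some state sends it. An on-path signal induces the \emph{posterior} $p_\sigma(\omega)\propto\mu(\omega)\pi(\sigma\mid\omega)$, whose support is exactly the set of states that send it. Action $a$ is \emph{played at} $\sigma$ if $s(a\mid\sigma)>0$. It is \emph{played on path} if it is played at some on-path signal.

\begin{definition}[Cheap talk equilibrium]
A pair $(\pi,s)$ is an \emph{equilibrium} if the following hold.
\begin{itemize}
\item[(S)] Every signal that a state $\omega$ sends maximizes $\sum_a s(a\mid\sigma)\,u_S(\omega,a)$ over on-path signals $\sigma$.
\item[(R)] Every action played at an on-path signal $\sigma$ maximizes $\sum_\omega p_\sigma(\omega)\,u_R(\omega,a)$ over $a\in A$.
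\end{itemize}
\end{definition}

As in~\cite{BTXZ}, the receiver treats off-path signals like some on-path signal, so they offer no further deviations. An equilibrium with a single on-path signal is called \emph{babbling}; one always exists. We write $\OPT$ for the sender's highest expected utility at an equilibrium.

\section{The Hardness of Cheap Talk}
\label{sec:hard}
An equilibrium is \emph{$c$-sender-optimal} (in the additive sense) if it gives the sender expected utility at least $\OPT-c$.

\begin{theorem}
\label{thm:main}
Fix any constant $0<c<1$. For normal form cheap talk games with utilities in $[0,1]$, it is NP-hard to distinguish $\OPT>c$ from $\OPT=0$. Consequently, it is NP-hard to compute a $c$-sender-optimal equilibrium.
\end{theorem}

The theorem follows from the next proposition. A formula is a list of clauses, possibly with repetitions. As usual, no clause contains both a variable and its negation.

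\begin{proposition}
\label{pro:reduction}
Given a 3CNF formula $\phi$ with $n$ variables and $m$ clauses, one can construct in polynomial time a game with utilities in $\{0,\frac12,1\}$ such that $\OPT=0$ if $\phi$ is unsatisfiable, and $\OPT\ge\frac{m}{n+m}$ if $\phi$ is satisfiable.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We reduce from 3SAT, which is NP-hard~\cite{Karp}. Repeat a clause of $\phi$ until $\frac{m}{n+m}>c$, which takes $O(n)$ copies, and apply Proposition~\ref{pro:reduction}. This proves the first claim. Moreover, a $c$-sender-optimal equilibrium of the resulting game gives the sender positive utility if and only if $\phi$ is satisfiable.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:reduction}: A Gap-Creating Reduction}

\subsubsection*{Step 1: Constructing the Game}
\textbf{States and actions.} The states are the $n$ variables and the $m$ clauses of $\phi$, with repeated clauses counted as distinct states. The prior is uniform. The receiver has a \emph{guess} $g_\omega$ for every state $\omega$, and a \emph{literal action} $a_\ell$ for each of the $2n$ literals $\ell$. Let $\var(\ell)$ denote the variable of $\ell$.

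\vspace{2mm}
\noindent\textbf{Sender's utility.} Set
\[
u_S(C,a_\ell)=1\ \text{ for every clause $C$ and every literal $\ell$},
\qquad
u_S(x,a_x)=1\ \text{ for every variable $x$}.
\]
All other values of $u_S$ are $0$. In particular, guesses pay her nothing, and in state $x$ the only action that pays her is $a_x$.

\vspace{2mm}
\noindent\textbf{Receiver's utility.} Set
\[
u_R(\omega,g_{\omega'})=
\begin{cases}
1 & \text{if } \omega=\omega',\\
0 & \text{otherwise,}
\end{cases}
\qquad
u_R(\omega,a_\ell)=
\begin{cases}
1 & \text{if } \omega=\var(\ell),\\
-1 & \text{if $\omega$ is a clause not containing $\ell$},\\
0 & \text{otherwise.}
\end{cases}
\]
The game we output uses $(u_R+1)/2\in\{0,\frac12,1\}$ in place of $u_R$. This does not change the equilibria, so we calculate with $u_R$.

\begin{observation}
\label{obs:br}
The action $a_\ell$ is a best response to a posterior $p$ if and only if $\var(\ell)$ is a most likely state under $p$ and every clause in the support of $p$ contains $\ell$.
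\end{observation}

\begin{proof}
The guess $g_\omega$ earns $p(\omega)$, while $a_\ell$ earns
\[
p(\var(\ell))-\sum_{C:\ \ell\notin C}p(C)\ \le\ p(\var(\ell))\ \le\ \max_\omega p(\omega).
\]
So the best payoff is $\max_\omega p(\omega)$, and $a_\ell$ attains it exactly when both inequalities are tight.
\end{proof}

\subsubsection*{Step 2: From an Equilibrium to a Satisfying Assignment}
Consider any equilibrium in which some literal action is played on path. We show that $\phi$ is satisfied by the assignment
\[
x=\texttt{True}\quad\Longleftrightarrow\quad a_x\text{ is played on path.}
\]
Fix a clause $C$ and a signal $\sigma$ that $C$ sends. Every literal action pays the sender $1$ in state $C$, so some on-path signal gives her positive utility in that state. By (S), so does $\sigma$. Hence some literal action $a_\ell$ is played at $\sigma$. By (R) and Observation~\ref{obs:br}, we have $\ell\in C$, and the state $x=\var(\ell)$ also sends $\sigma$. It remains to check that $\ell$ is true.
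\begin{itemize}
\item If $\ell=x$, then $a_x$ is played on path, so $x=\texttt{True}$.
\item If $\ell=\neg x$, then $C$ does not contain the literal $x$. By Observation~\ref{obs:br}, $a_x$ is not played at $\sigma$. Thus state $x$ sends a signal that pays it $0$. By (S), every on-path signal pays it $0$. So $a_x$ is not played on path, and $x=\texttt{False}$.
\end{itemize}
Therefore, if $\phi$ is unsatisfiable, then only guesses are played on path in every equilibrium, and $\OPT=0$.

\subsubsection*{Step 3: From a Satisfying Assignment to an Equilibrium}
Given a satisfying assignment, use its $n$ true literals as signals. Each variable sends its true literal, and each clause sends one fixed true literal that it contains. The receiver answers signal $\ell$ with $a_\ell$.

The posterior at $\ell$ is uniform over $\var(\ell)$ and a (possibly empty) set of clauses containing $\ell$, so (R) holds by Observation~\ref{obs:br}. Clauses and true variables get the sender's maximum utility of $1$. A false variable $x$ gets $0$ from every signal, because $a_x$ is never played. So (S) holds too. The clause states alone contribute $\frac{m}{n+m}$ to the sender's expected utility. This completes the proof of Proposition~\ref{pro:reduction}, and hence of Theorem~\ref{thm:main}.\hfill$\square$

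\begin{corollary}
\label{cor:main}
For normal form cheap talk games with utilities in $[0,1]$, it is NP-hard to approximate $\OPT$ within any multiplicative factor. It is also NP-hard to decide whether some equilibrium gives the sender more than every babbling equilibrium.
\end{corollary}

\begin{proof}
A multiplicative approximation distinguishes $\OPT=0$ from $\OPT>0$. For the second claim, add to $\phi$ a clause on three new variables, so that no literal belongs to all clauses. By Observation~\ref{obs:br}, only guesses are best responses to the prior, so babbling pays the sender $0$.
\end{proof}

\subsection{Extension to the Receiver's Utility}
\label{sub:receiver}
To obtain a gap for the receiver, we add many states in which the sender does not want to be guessed correctly.

\begin{proposition}
\label{pro:receiver}
Fix $0<\varepsilon<\frac12$. For normal form cheap talk games with utilities in $[0,1]$, it is NP-hard to distinguish games in which some equilibrium gives the receiver more than $1-\varepsilon$ from games in which every equilibrium gives him less than $\varepsilon$. Hence it is NP-hard to compute an equilibrium within an additive $1-2\varepsilon$ of his best one.
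\end{proposition}

\begin{proof}
Add to $\phi$ new variables $z_1,\dots,z_k$ that occur in no clause, and build the game of Step~1 with two changes. First, in state $z_i$ the sender gets $0$ from $g_{z_i}$ and $1$ from every other action. Second, replace $u_R$ by $(u_R+1)/2$ in the clause states only, and double their prior weight. Thus each clause has probability $2/W$ and each variable has probability $1/W$, where $W=n+2m+k$. All utilities now lie in $[0,1]$. The second change multiplies all the quantities $\mu(\omega)\,(u_R(\omega,a)-u_R(\omega,a'))$ by a common positive factor, so it does not affect the equilibria. Choose $k=O(n+m)$ so that $(n+2m+1)/W<\varepsilon$.

Suppose $\phi$ is satisfiable, and set every $z_i$ to \texttt{True}. The profile of Step~3 is still an equilibrium, since the sender gets $1$ in each state $z_i$. The receiver also gets $1$ in these states, so his expected utility is at least $k/W>1-\varepsilon$.

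Suppose $\phi$ is unsatisfiable, and fix an equilibrium. Step~2 uses the sender's utility only at clauses and at variables that occur in clauses, so again only guesses are played on path. Let $q_i$ be the probability that the receiver plays $g_{z_i}$, conditional on state $z_i$. In that state he gets $q_i$ and the sender gets $1-q_i$. Fix any on-path signal $\sigma$. By (S), $q_i\le s(g_{z_i}\mid\sigma)$ for every $i$, so $\sum_i q_i\le1$. His expected utility is therefore at most $(n+2m+1)/W<\varepsilon$.
\end{proof}

\section{Discussion}
\label{sec:discussion}
\textbf{Social welfare.} As noted in~\cite{BTXZ}, scaling down $u_R$ transfers hardness from the sender's utility to the welfare $u_S+u_R$. With Theorem~\ref{thm:main}, this shows that for any fixed $0<\varepsilon<\frac12$, it is NP-hard to distinguish a best equilibrium welfare above $1-\varepsilon$ from one of at most $\varepsilon$.

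\vspace{2mm}
\noindent\textbf{Limits of the reduction.} Like the reduction in~\cite{BTXZ}, ours uses exact indifferences of the receiver and a growing number of states and actions. It does not address the questions raised there about approximate equilibria or about a constant number of actions.

\end{document}
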